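# Lower Bounds for Safe Active Feature Selection: No ADD Rule Is Much Faster than Guessing the Support

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe active incremental feature selection (SAIF) solves a LASSO problem by adding features to a small active set and deleting those that are inactive in the current sub-problem. Its cost is meant to depend on the size $s$ of the optimal support rather than on the number $p$ of features. We show that no choice of ADD rule achieves this in the worst case. We assume exact sub-problem solutions and allow any rule that adds up to $h$ features per round, using the Gram matrix and all earlier coefficients and correlations. For $\ell_1$-regularized logistic regression and every fixed $s\ge2$, the best deterministic rule needs $\tilde\Theta((p/h)^s)$ rounds, which is the cost of exhaustive search over supports. Every randomized rule needs $\tilde\Omega((p/h)^{s-1})$ rounds. Both bounds also hold for a smooth, strongly convex loss. Without deletion, $\lceil p/h\rceil$ rounds suffice.

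## 1 Introduction

When a LASSO solution is sparse, most features play no part in it, and a solver would like to avoid working on them. SAIF (Ren et al., 2018) keeps a small active set. An ADD operation recruits features that correlate strongly with the current dual variable, and a DEL operation removes features that are inactive in the current sub-problem.

Theorem 5 of Ren et al. bounds the running time of SAIF in terms of the number $p_A$ of additions. In their experiments $p_A$ is a small multiple of $s$. The only worst-case control on it comes from their Theorem 3, which shows that active sets do not repeat and then counts subsets. We ask how far this bound can be improved if the ADD rule may be redesigned freely. We review related work first and then describe our results.

### 1.1 Screening and Working Set Methods

Safe screening (El Ghaoui et al., 2012; Fercoq et al., 2015) discards features that are inactive in the full problem, so a discarded feature never returns. The DEL operation applies the same test to a sub-problem, so a deleted feature may be needed again. Working set methods (Johnson and Guestrin, 2015; Massias et al., 2018) can also drop and recruit a feature repeatedly. Like SAIF, they score features by their correlations with dual points and by their norms.

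### 1.2 Lower Bounds for Particular Rules

Mairal and Yu (2012) showed that the LASSO homotopy path can have exponentially many segments. Wolfe's minimum-norm-point method, a close relative of SAIF, takes exponential time with the minimum-norm insertion rule (De Loera et al., 2018). Disser and Mosis (2026) proved the same for Wolfe's original rule, several other rules, and the Lawson–Hanson algorithm. These results use a quadratic objective and treat one rule at a time.

Disser et al. (2025) treat classes of deterministic simplex rules that use rankings and limited memory. Bach et al. (2025) treat all rules of the classical active-set method, but for maximizing a convex function.

### 1.3 Abstract Optimization Problems

The sub-problems of a LASSO problem form an LP-type problem (Matoušek et al., 1996). If *every* sub-problem has a solution with at most $d$ features, Clarkson's (1995) algorithm solves an expected $O(d\log p)$ sub-problems of size $O(d^2)$. The premise of SAIF is weaker, since only the final solution is assumed sparse.

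Lower bounds against all algorithms are known in related abstract models. Gärtner (1995) gave an exponential deterministic bound for abstract optimization problems. For acyclic unique sink orientations, Schurr and Szabó (2004) gave an almost quadratic deterministic bound, and a recent preprint (arXiv:2612.37748) gives a quasi-polynomial randomized bound. These bounds are in terms of the dimension of the whole instance, and their instances are not regression problems.

### 1.4 Our Contributions

For fixed $s$, we determine the worst-case number of rounds of the best deterministic ADD rule up to logarithmic factors. For randomized rules we determine it up to one further factor $p/h$. To our knowledge these are the first lower bounds in terms of the optimal support size that cover all such rules. They exclude every guarantee of the form $\phi(s)\,p^{O(1)}$.

We first show that logistic regression can reproduce any acyclic pattern of sub-problem supports while revealing nothing else. We then construct patterns that keep the active set small for a long time, so that the rule has to guess the support. The description of supports by intervals of sets is standard for LP-type problems (see Brise and Gärtner, 2011). Recursions that run a smaller instance twice go back to Klee and Minty (1972).

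## 2 ADD Rules for LASSO

### 2.1 ADD and DEL Operations

Let $\mathcal F=\{1,\dots,p\}$. For an active set $\mathcal A\subseteq\mathcal F$, the sub-problem is
$$\min_{\operatorname{supp}\beta\subseteq\mathcal A}\ \sum_{j=1}^n f(x_{j\bullet}\beta,y_j)+\lambda\|\beta\|_1 .$$
Our lower bounds use labels $y_j=\pm1$ and the loss
$$f(z,y)=\log(1+e^{-yz})+\tfrac{\gamma}{2}z^2. \tag{1}$$
For $\gamma=0$ this is logistic regression. For $\gamma>0$ it is smooth and strongly convex, as the analysis of Ren et al. assumes.

The dual variable of $\beta$ is $\theta=-\mathbf f'(X\beta)/\lambda$, and its correlation vector is $c=X^T\theta$. By the KKT conditions, a vector $\beta$ supported in $\mathcal A$ solves the sub-problem if and only if $c_i=\operatorname{sign}\beta_i$ on its support and $|c_i|\le1$ on $\mathcal A$. We write $\bar{\mathcal A}$ for the set of features with $|c_i|=1$ at the solution of the full problem.

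> **Algorithm 1: SAIF with exact sub-problem solutions and a general ADD rule**
>
> Set $\mathcal A_0=\emptyset$. For $t=0,1,\dots$:
> 1. Solve the sub-problem on $\mathcal A_t$, obtaining $\beta_t^*$ and its correlation vector $c_t\in\mathbb R^p$.
> 2. If $\|c_t\|_\infty\le1$, stop and set $\tau=t$.
> 3. **DEL:** let $\mathcal B_t=\{i\in\mathcal A_t:|c_{t,i}|=1\}$.
> 4. **ADD:** choose $\mathcal J_t\subseteq\mathcal F$ with $|\mathcal J_t|\le h$, and set $\mathcal A_{t+1}=\mathcal B_t\cup\mathcal J_t$.

An *ADD rule* chooses $\mathcal J_t$ as an arbitrary function of $f$, $\lambda$, $s$, $\mathbf y$, $X^TX$, $X^T\mathbf y$ and all pairs $(\beta^*_{t'},c_{t'})$ with $t'\le t$. A randomized rule may also use random bits. The set $\mathcal J_t$ may contain features that were just deleted, so a rule may override up to $h$ deletions.

Define
$$L=\lceil s\log_2p\rceil,\qquad N=(s+1)(L+1),$$
$$h_1=2(L+1)\max\{h,\,2(L+1)^3\},\qquad h_2=8sN\max\{h,\,192N^3L\}.$$
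Both $h_1$ and $h_2$ are at most $h\cdot\mathrm{poly}(s,\log p)$.

**Theorem 1** *Let $2\le s\le p$ and $1\le h\le p$, and let $\lambda$ be a positive integer. There is $\gamma_0>0$ such that the following hold for the loss (1) with any $\gamma\in[0,\gamma_0]$.*

*a) For every deterministic ADD rule there is an instance with $|\bar{\mathcal A}|=s$ on which*
$$\tau\ge\Big\lfloor\tfrac12\,(p/h_1)^{s}\Big\rfloor .$$

*b) For every randomized ADD rule there is an instance with $|\bar{\mathcal A}|=s$ on which, with probability at least $9/10$,*
$$\tau\ge\Big\lfloor\tfrac1{20}\,(p/h_2)^{s-1}\Big\rfloor .$$

*c) There is a deterministic ADD rule with $\tau\le(s+1)(3ep/h)^s$ on every instance with $|\bar{\mathcal A}|\le s$.*

**Remark 1** During the rounds counted in a) and b), the active set has at most $h_1$ and $h_2$ features, respectively. The sub-problems therefore stay small, as SAIF intends, and the cost lies in their number. Taking $s=\lfloor p^{1/11}\rfloor$ and $h=O(\log p)$ in b) gives $\exp(\Omega(p^{1/11}\log p))$ rounds for every randomized rule.

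**Remark 2** For $\lambda=1$, the instance has $n=O((p/h_1)^s+p)$ samples in a) and $n=(p+1)^{h_2}+2p$ samples in b). The instances are very badly conditioned. A non-quadratic loss is necessary in this model, because for squared loss $X^TX$ and $X^T\mathbf y$ already determine the solution.

### 2.2 Prescribing the Sub-problem Solutions

A *cell* is a triple $(\mathcal B,\mathcal T,\rho)$ with a *bottom* $\mathcal B$, a *top* $\mathcal T$ satisfying $\mathcal B\subseteq\mathcal T\subseteq\mathcal F$, and a *rank* $\rho\in\{1,\dots,R\}$. A set $\mathcal A$ lies in the cell if $\mathcal B\subseteq\mathcal A\subseteq\mathcal T$. A family of cells is *admissible* if it contains a cell with $\mathcal B=\mathcal T=\emptyset$ and any two distinct cells satisfy
$$\mathcal B'\subseteq\mathcal T\ \Longrightarrow\ \rho'<\rho. \tag{2}$$
In particular, distinct cells have distinct bottoms.

**Lemma 1** *Given $p$ and $R$, there are constants $\varepsilon_\rho>0$, $M_\rho\ge1$ and $K\ge1$ with the following property. Let $\nu$ and $\lambda$ be positive integers, and let $0\le\gamma\le\gamma_0(p,R,\lambda)$, where $\gamma_0>0$. Every admissible family of at most $\nu$ cells has an instance with $n=\nu+2p+\lambda(\lambda-1)$ samples such that:*

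*a) $\mathbf y$, $X^TX$ and $X^T\mathbf y$ do not depend on the family. At $\beta=0$, every correlation equals $(\lambda-1+pK^2)/\lambda$.*

*b) If $\mathcal A$ lies in a cell $(\mathcal B,\mathcal T,\rho)$ of the family with $\mathcal B\neq\emptyset$, its sub-problem has the unique solution $\varepsilon_\rho\mathbf 1_{\mathcal B}$. The correlations are $c_i=(\lambda-1+b_i)/\lambda$, where*
$$b_i=\begin{cases}1,& i\in\mathcal B,\\ 0,& i\in\mathcal T\setminus\mathcal B,\\ 2M_\rho+i,& i\notin\mathcal T.\end{cases} \tag{3}$$

The proof is in Appendix A. We call this pair $(\beta^*,c)$ the *response* of the cell. It depends only on the triple and not on the rest of the family. DEL reduces any set in the cell to $\mathcal B$, and the algorithm stops there exactly when $\mathcal T=\mathcal F$. If the family contains a cell $(\mathcal S,\mathcal F,R)$, then $\bar{\mathcal A}=\mathcal S$.

**Remark 3** The batch size of Ren et al. is $O(\log(2\lambda_{\max}/\lambda)\log p)$. Here $\lambda_{\max}=\lambda-1+pK^2$, and $K$ does not depend on $\lambda$. Taking $\lambda\ge pK^2$, at the price of many more samples, makes their batch size $O(\log p)$. Theorem 1-a) then gives $p_A=\tilde\Omega(p^s)$ for their own rule with exact sub-problem solutions, where additions are counted with multiplicity.

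## 3 Complexity Analysis

We prove the upper bound first, followed by the two lower bounds. Rules are extended arbitrarily to histories that come from no instance.

### 3.1 Exhaustive Search

**Proof of Theorem 1-c):** Suppose $h\ge s$. Split $\mathcal F$ into blocks of size $\lfloor h/s\rfloor$, the last possibly smaller. There are between $s$ and $3ps/h$ blocks. Add each union of $s$ blocks in turn. There are at most $(3ep/h)^s$ unions, and one of them contains $\bar{\mathcal A}$. In that round the sub-problem solution is optimal and the algorithm stops.

Suppose $h<s$. Run one phase for each $s$-element set $\mathcal S'$. During the phase, add one feature of $\mathcal S'$ with $|c_{t,i}|>1$ per round, until there is none. If $\mathcal S'\supseteq\bar{\mathcal A}$, the phase ends at an optimal solution by the KKT conditions.

Each round strictly decreases the objective, so the sets $\mathcal B_t$ are distinct. A phase that deletes $d$ features outside $\mathcal S'$ therefore has at most $(d+1)2^s$ rounds. It increases $|\mathcal B_t|$ by at most $s-d$, so the values of $d$ sum to at most $s\binom ps$. Hence
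$$\tau\le(s+1)2^s\binom ps\le(s+1)(2ep/h)^s. \qquad\text{(Q.E.D.)}$$

### 3.2 Deterministic Rules

Put $\delta=\max\{h,2(L+1)^3\}$, so that $h_1=(2L+2)\delta$. Let $\tau_0=\lfloor\frac12(p/h_1)^s\rfloor<2^L$. We may assume $\tau_0\ge1$, and hence $h_1<p$. Fix the constants and data of Lemma 1-a) with $R=\nu=\tau_0+1$.

We build the cells while the rule runs. Given $\mathcal A_t$, we choose an *answer* $\mathcal B_t\subseteq\mathcal A_t$ and return the response of $(\mathcal B_t,\mathcal A_t,t+1)$. If the rule adds only features of $\mathcal A_t$, it stays in the same cell. We then repeat the response and do not count the round. Every counted set thus contains a feature outside its predecessor. We stop after $\tau_0$ answers.

An answer is *legal* if it is contained in no earlier active set. If all previous answers were legal, then $\mathcal A_t$ itself is legal, because it contains $\mathcal B_{t-1}$ and a feature outside $\mathcal A_{t-1}$.

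**Lemma 2** *The first $\tau_0$ answers can be chosen legally, with every active set of size at most $h_1$.*

**Proof:** We define a procedure $\mathrm{Play}(k,\mathcal U)$ for $0\le k\le L$. It is called when the current active set has at most $2\delta$ features and contains $\mathcal U$. The set $\mathcal U$ is contained in no earlier active set and satisfies $|\mathcal U|\le2(L-k)(L+1)^2$.

For $k=0$ the procedure does nothing. For $k\ge1$ it has four steps.

1. Run $\mathrm{Play}(k-1,\mathcal U)$.
2. Answer with the whole active set until the current set $\mathcal A$ has at least $(2k+1)\delta$ features.
3. Answer $\mathcal U\cup\mathcal K$, for a set $\mathcal K\subseteq\mathcal A$ chosen below. Let $i$ be a feature of the next active set that is outside $\mathcal A$.
4. Run $\mathrm{Play}(k-1,\mathcal U\cup\mathcal K\cup\{i\})$.

We show by induction that all answers are legal and contain $\mathcal U$, and that all sets met during the call have at most $(2k+2)\delta$ features.

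The sets of Step 1 have at most $2k\delta$ features. Step 2 therefore gives at least one answer and ends with $|\mathcal A|\le(2k+2)\delta$. Each set of Step 1 misses at least $\delta$ features of $\mathcal A$, which is a fraction at least $1/(2L+2)$.

Draw $2L(L+1)$ features of $\mathcal A$ uniformly and independently. They all lie in a given set of Step 1 with probability at most $e^{-L}$. There are at most $2^L$ such sets, so some draw is contained in none of them. Let $\mathcal K$ consist of this draw and one feature of $\mathcal A$ outside the predecessor of $\mathcal A$. The sets of Step 2 are nested, so $\mathcal K$ is contained in none of those that precede $\mathcal A$. The sets before the call do not contain $\mathcal U$. Hence $\mathcal U\cup\mathcal K$ is legal.

The set $\mathcal U\cup\mathcal K\cup\{i\}$ is contained in no active set up to and including $\mathcal A$. Its size is at most $2(L-k+1)(L+1)^2\le\delta$, and the next active set has at most $\delta+h\le2\delta$ features. Thus the call in Step 4 is valid, which completes the induction.

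A completed call with parameter $k$ gives at least $2^k-1$ answers, so $\mathrm{Play}(L,\emptyset)$ lasts long enough. (Q.E.D.)

**Proof of Theorem 1-a):** The at most $\tau_0$ sets answered in Lemma 2 contain at most
$$\tau_0\binom{h_1}{s}\le\tau_0\,(h_1/p)^s\binom ps<\binom ps$$
subsets of size $s$. Choose an $s$-element set $\mathcal S$ contained in none of them. The cells $(\mathcal B_t,\mathcal A_t,t+1)$, together with $(\mathcal S,\mathcal F,R)$, satisfy (2) by legality and the choice of $\mathcal S$.

On the instance given by Lemma 1, the rule receives exactly the responses used above. It either passes through $\tau_0$ cells without stopping or stays in one of them forever. (Q.E.D.)

### 3.3 Randomized Rules

Against a randomized rule, the cells must be fixed in advance. We divide the features into $s$ groups and hide one optimal feature in each. Outside the optimal cell, deletions affect one group at a time, so the rule still has to guess the other $s-1$ features. Hidden random samples detect when the active set has grown, and a few sampled features are retained as a record of this.

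#### 3.3.1 Tests

Split $\mathcal F$ into groups $\mathcal F_1,\dots,\mathcal F_s$, each of size at least $p/(2s)$. In this subsection put
$$g=48NL,\qquad \delta=\max\{h,4N^2g\},$$
so that $h_2=8sN\delta$.

A *test* $u$ has a level $\ell(u,j)\in\{0,\dots,N-1\}$ and a sample $Y(u,j)\subseteq\mathcal F_j$ for each group $j$. Each feature of $\mathcal F_j$ enters $Y(u,j)$ with probability $g/\delta$, and all these choices are independent. Group $j$ is *heavy* for $u$ in $\mathcal A$ if
$$|\mathcal A\cap Y(u,j)|\ge4g\,\ell(u,j).$$
A group of level $0$ is always heavy. The test *accepts* $\mathcal A$ if at least two groups are heavy. Acceptance is preserved when $\mathcal A$ grows.

We arrange tests in a binary decision tree, going left on rejection and right on acceptance. A block of height $0$ is a leaf. A block of height $k\ge1$ has $s+1$ tests of its own, which we say have height $k$.

- Its root is a *selector*, with all levels equal to $k(s+1)$. The left subtree of the selector is a block of height $k-1$, and its right child is gate $1$.
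- For $1\le i\le s$, *gate* $i$ has levels
$$\ell(u,j)=\begin{cases} i,& j<i,\\ 0,& j=i,\\ k(s+1)+i,& j>i.\end{cases}$$
Its left child is a leaf. Its right child is gate $i+1$ if $i<s$, and a second block of height $k-1$ if $i=s$.

The whole tree is a block of height $L$. It has $m_0=(s+1)(2^L-1)$ tests, and each path has at most $N$ of them.

Number the tests $u_1,\dots,u_{m_0}$ in in-order, and the leaves $1,\dots,m_0+1$ from left to right. For $m\le m_0$, the last left turn on the path to leaf $m$ is at $u_m$. The right turns are at tests numbered before $u_m$. Every other left turn is at a later selector of greater height, whose levels exceed all levels of $u_m$.

#### 3.3.2 Cells

Let $\mathcal S$ contain one feature from each group. Suppose $\mathcal A$ reaches leaf $m$. If $m\le m_0$ and some group $i$ is heavy for $u_m$, put $Z(\mathcal A)=\mathcal F_i$. This group is unique because $u_m$ rejects. Otherwise put $Z(\mathcal A)=\emptyset$.

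Define the *free set* $D(\mathcal A)$ by three cases.

1. If $\mathcal S\subseteq\mathcal A$, then $D(\mathcal A)=\mathcal F\setminus\mathcal S$.
2. Suppose that $Z(\mathcal A)=\mathcal F_i$, that $\mathcal S\not\subseteq\mathcal A\cup\mathcal F_i$, and that no rejecting test on the path has a heavy group other than $i$. Let $w$ range over $u_m$ and the accepting tests on the path. List $Y(w,i)$ by increasing index. Let $P_w(\mathcal A)$ be the shortest prefix containing $4g\,\ell(w,i)$ features of $\mathcal A$, or the whole list if there is no such prefix. Then
$$D(\mathcal A)=\mathcal F_i\setminus\bigcup_wP_w(\mathcal A).$$
3. Otherwise $D(\mathcal A)=\emptyset$.

The cell of $\mathcal A$ has bottom $\mathcal A\setminus D(\mathcal A)$ and top $\mathcal A\cup D(\mathcal A)$. Its rank is $R=(p+1)^2(m_0+2)$ in Case 1. In the other cases its rank is
$$\rho(\mathcal A)=(p+1)^2m+(p+1)\,|\mathcal A\cup Z(\mathcal A)|+|\mathcal A\cup D(\mathcal A)|<R .$$
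In Case 2, the bottom contains at most $N\cdot4Ng\le\delta$ features of $\mathcal F_i$.

**Lemma 3** *For every choice of the samples and of $\mathcal S$, these cells partition the subsets of $\mathcal F$ and form an admissible family.*

**Proof:** Let $\mathcal A'$ differ from $\mathcal A$ only within $D(\mathcal A)$. We show that it has the same cell. Only Case 2 needs an argument.

The two sets agree on every $P_w(\mathcal A)$. Hence these prefixes are unchanged, and so is the heaviness of group $i$ for each $w$. The other groups are untouched. Accepting tests on the path therefore still accept, and rejecting tests still have at most one heavy group. It follows that the leaf, $Z$, the conditions of Case 2, $D$ and $\rho$ are all unchanged. So the cells form a partition.

Next let $\mathcal A'\subset\mathcal A$ lie in different cells. We claim that $\rho(\mathcal A')<\rho(\mathcal A)$. This is clear if $\mathcal S\subseteq\mathcal A$. Otherwise we compare the three terms of $\rho$ in order.

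The tests are monotone, so the leaf of $\mathcal A'$ is not to the right of the leaf of $\mathcal A$. If the leaves agree, then $Z(\mathcal A')\subseteq Z(\mathcal A)$. It remains to treat the case $\mathcal A'\cup Z(\mathcal A')=\mathcal A\cup Z(\mathcal A)$.

Here $Z(\mathcal A')=\emptyset$ would force $\mathcal A'=\mathcal A$. Thus both sets have $Z=\mathcal F_i$ and agree outside $\mathcal F_i$. They are then both in Case 2 or both in Case 3. Prefixes can only shorten when a set grows, so $D(\mathcal A')\subseteq D(\mathcal A)$. The top for $\mathcal A'$ is therefore contained in the top for $\mathcal A$, strictly because the cells differ. This proves the claim.

Applying the claim to a bottom $\mathcal B'$ and a top $\mathcal T$ gives (2). Finally, the empty set meets only selectors and has no heavy group, so its cell has $\mathcal B=\mathcal T=\emptyset$. (Q.E.D.)

#### 3.3.3 The Active Set Stays Small

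The *unplanted* cells are defined in the same way, but with Case 1 and the condition on $\mathcal S$ in Case 2 omitted. Lemma 3 holds for them with the same proof. In the *unplanted run*, the rule receives the responses of these cells and is never stopped.

**Lemma 4** *Fix a deterministic rule. With probability at least $19/20$ over the samples, its unplanted run satisfies $|\mathcal A_t\cap\mathcal F_j|\le4N\delta$ for all $j$ and all $t<2^L$.*

**Proof:** *Accuracy of the samples.* Write $\ell=\ell(w,j)$. The pair $(w,j)$ *errs* on $\mathcal A$ in either of two situations:

- group $j$ is heavy for $w$, although $|\mathcal A\cap\mathcal F_j|\le(4\ell-1)\delta$;
- group $j$ is not heavy for $w$, although $|\mathcal A\cap\mathcal F_j|\ge(4\ell+1)\delta$.

A pair of level $0$ never errs. For $\ell\ge1$ and a fixed $\mathcal A$, the error probability is largest at the two boundary sizes. There, an error requires a binomial variable with mean between $3g$ and $4Ng$ to deviate by at least $g$ in a given direction. By the Chernoff bound, this has probability at most $e^{-g/(12N)}=e^{-4L}$.

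Say that $\mathcal A$ *triggers* $(w,j)$ if $w$ is on its path and either $w$ accepts or group $j$ is heavy for $w$. If $\ell\ge1$ and $\mathcal A$ does not trigger $(w,j)$, then replacing $Y(w,j)$ by the empty set leaves the cell of $\mathcal A$ unchanged. Indeed, no heaviness on the path changes, and no prefix of $Y(w,j)$ is used.

The run with this replacement is independent of $Y(w,j)$. Its active sets agree with those of the unplanted run up to and including the first set that triggers $(w,j)$. Take a union bound over all pairs and over the first $2^L$ sets of their modified runs. Since $L\ge s\ge2$, the total error probability is at most
$$s(s+1)4^Le^{-4L}\le\tfrac12(16e^{-4})^L<\tfrac1{20}.$$
Outside this event we have the following property.

(∗) *For $t<2^L$, a pair that was not triggered before time $t$ does not err on $\mathcal A_t$.*

*The invariant.* Assume (∗). We prove by induction on $t<2^L$ that $\mathcal A_t$ reaches a leaf $m\le t+1$, and that every pair triggered up to time $t$ is of one of two kinds:

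- it belongs to a test numbered before $u_m$;
- it is $(u_m,i)$, where group $i$ is heavy for $u_m$ in $\mathcal A_t$.

The test $u_m$ exists because $2^L\le m_0$. The invariant holds at $t=0$, when nothing is triggered.

Suppose it holds at time $t$, where $t+1<2^L$, and write $u=u_m$. The other rejecting tests on the path have no heavy group. So if some group $i$ is heavy for $u$, Case 2 applies and $|\mathcal B_t\cap\mathcal F_i|\le\delta$. For a group $j$ that is not heavy, (∗) gives $|\mathcal A_t\cap\mathcal F_j|<(4\ell(u,j)+1)\delta$. As $h\le\delta$, we obtain
$$|\mathcal A_{t+1}\cap\mathcal F_j|\le(4\ell(u,j)+2)\delta\qquad\text{for all }j. \tag{4}$$
Combining (4) with (∗) gives:

(∗∗) *If $w$ is numbered after $u$ and $\ell(w,j)>\ell(u,j)$, then group $j$ is not heavy for $w$ in $\mathcal A_{t+1}$.*

The set $\mathcal B_t$ has the same leaf and the same $Z$ as $\mathcal A_t$, and $\mathcal A_{t+1}\supseteq\mathcal B_t$. The accepting tests on the path therefore still accept, and a group that was heavy for $u$ stays heavy. By (∗∗), the rejecting tests other than $u$ still have no heavy group. Thus $\mathcal A_{t+1}$ reaches $u$, and there are three possibilities.

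- *The test $u$ rejects.* Then $\mathcal A_{t+1}$ reaches leaf $m$ again.
- *The test $u$ accepts, and its right child is a gate $i$.* For every $j\ne i$, the level of that gate exceeds $\ell(u,j)$. By (∗∗), only group $i$ is heavy for it. This gate is $u_{m+1}$, and $\mathcal A_{t+1}$ reaches leaf $m+1$.
- *The test $u$ accepts and is gate $s$.* Its levels are at most $s$. The leftmost path of its right subtree contains only selectors, whose levels are at least $s+1$. By (∗∗) they have no heavy group, and $\mathcal A_{t+1}$ reaches leaf $m+1$.

In each case the invariant holds at time $t+1$. Inequality (4) gives the stated size bound. (Q.E.D.)

**Proof of Theorem 1-b):** Let $\tau_0=\lfloor\frac1{20}(p/h_2)^{s-1}\rfloor\le2^L$. We may assume $h_2<p$. Fix the constants and data of Lemma 1-a) with the above $R$ and with $\nu=(p+1)^{h_2}$.

Fix the random bits of the rule. Choose $\mathcal S$ by taking one uniform feature from each group, independently of each other and of the samples. The unplanted run does not depend on $\mathcal S$, and $Z(\mathcal A_t)$ covers at most one group. On the event of Lemma 4, we therefore have, for each $t<\tau_0$,
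$$\Pr_{\mathcal S}\big[\mathcal S\subseteq\mathcal A_t\cup Z(\mathcal A_t)\big]\le\Big(\frac{4N\delta}{p/(2s)}\Big)^{s-1}=(h_2/p)^{s-1}.$$
With probability at least $9/10$, the event of Lemma 4 holds and none of these $\tau_0$ inclusions occurs. The planted and unplanted cells of $\mathcal A_0,\dots,\mathcal A_{\tau_0-1}$ then coincide. Their bottoms have at most $h_2$ features, and their tops do not contain $\mathcal S$.

For each choice of the samples and of $\mathcal S$, apply Lemma 1 to the planted cells whose bottoms have at most $h_2$ features. There are at most $\nu$ of them. They form an admissible family that includes $(\mathcal S,\mathcal F,R)$, so $\bar{\mathcal A}=\mathcal S$. This instance does not depend on the random bits of the rule.

On the event above, the rule follows its unplanted run on this instance and does not stop before time $\tau_0$. Averaging over the random bits, as in Yao (1977), gives one fixed instance on which $\tau\ge\tau_0$ with probability at least $9/10$. (Q.E.D.)

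## 4 Conclusions

The finite termination guarantee of SAIF cannot be turned into a bound of the form $\phi(s)\,p^{O(1)}$ by changing how features are scored. For fixed $s$, exhaustive search is optimal among deterministic ADD rules up to logarithmic factors. Randomization can save at most one further factor $p/h$, and we do not know how much of that factor can be saved.

A better guarantee must use something outside our model. It could assume good conditioning, few samples or squared loss. It could also read individual samples or inner iterates, restart from earlier active sets, or let the number of retained inactive features grow with the current support.

## Appendix A. Proof of Lemma 1

Take all labels equal to $1$. Negating a row together with its label leaves the objective unchanged, so balanced classes could be used instead. With $\sigma(x)=1/(1+e^x)$, the correlation vector at $\beta$ satisfies
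$$\lambda c(\beta)=\sum_{\text{rows }z}\sigma(z^T\beta)\,z-\gamma X^TX\beta. \tag{5}$$

*Constants.* Put $M_{R+1}=1$. For $\rho=R,\dots,1$, let
$$C_\rho=48\cdot2^pM_{\rho+1},\qquad\varepsilon_\rho=\frac1{pC_\rho},$$
and choose $M_\rho\ge pC_\rho$ so large that
$$12M_\rho\,e^{1-\varepsilon_\rho M_\rho}\le1. \tag{6}$$
Then $M_\rho$ decreases and $\varepsilon_\rho$ increases with $\rho$. For a cell with $\mathcal B\ne\emptyset$, write $\beta_{\mathcal B}=\varepsilon_\rho\mathbf 1_{\mathcal B}$. Note that $\|\beta_{\mathcal B}\|_1\le1$.

*Cell rows.* Each cell with $\mathcal B\neq\emptyset$ has one row $z_{\mathcal B}$, which will be chosen from the box
$$|z_{\mathcal B,i}|\le C_\rho\quad(i\in\mathcal T),\qquad M_\rho\le z_{\mathcal B,i}\le12M_\rho\quad(i\notin\mathcal T).$$
Let $\mathcal Q$ be the product of these boxes. We add zero rows to bring the number of cell rows to $\nu$.

*Balancing rows.* Given a point of $\mathcal Q$, put
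$$a=K^2\mathbf 1-\frac1{2p}\sum_{\mathcal B}z_{\mathcal B},\qquad W=K^3I+pK^4\mathbf 1\mathbf 1^T-p\,aa^T-\frac12\sum_{\mathcal B}z_{\mathcal B}z_{\mathcal B}^T .$$
As $K\to\infty$ we have $W=K^3I+O(K^2)$, with constants depending only on $p$ and $R$. For large $K$ the matrix $W$ is therefore positive definite. The columns $v_1,\dots,v_p$ of $W^{1/2}$ are then $O(K^{3/2})$ and vary continuously on $\mathcal Q$.

Add the $2p$ rows $a\pm v_i$. Together with the cell rows, they have sum $2pK^2\mathbf 1$ and Gram matrix $2K^3I+2pK^4\mathbf 1\mathbf 1^T$. Fix $K$ so large that all entries of the balancing rows lie in $[K^2/2,2K^2]$ and
$$4pK^2e^{-\varepsilon_1K^2/2}\le1 .$$
At every $\beta_{\mathcal B}$, the balancing rows then contribute at most $1$ to each coordinate of (5).

*Shift rows.* Add $\lambda(\lambda-1)$ copies of the row $(2/\lambda)\mathbf 1$. Since $|2\sigma(x)-1|\le|x|/2$, their contribution to each coordinate of (5) at $\beta_{\mathcal B}$ differs from $\lambda-1$ by at most $1$.

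The Gram matrix and the sum of all rows are now independent of the family and of the point in $\mathcal Q$. Since $\sigma(0)=\frac12$, part a) follows. Let $\gamma_0$ be the reciprocal of the largest entry of $X^TX$. The last term of (5) is then at most $1$ in absolute value in each coordinate, at every $\beta_{\mathcal B}$.

*The remainder.* Fix a cell $(\mathcal B,\mathcal T,\rho)$ with $\mathcal B\ne\emptyset$, and define $q_{\mathcal B}$ by
$$\lambda c(\beta_{\mathcal B})=(\lambda-1)\mathbf 1+\sigma(z_{\mathcal B}^T\beta_{\mathcal B})\,z_{\mathcal B}+q_{\mathcal B}.$$
A cell row of higher rank contributes at most $12M_{\rho+1}$ to $\|q_{\mathcal B}\|_\infty$.

Consider another cell $(\mathcal B',\mathcal T',\rho')$ with $\mathcal B'\ne\emptyset$ and $\rho'\le\rho$. By (2), $\mathcal B$ contains a feature outside $\mathcal T'$. Hence
$$z_{\mathcal B'}^T\beta_{\mathcal B}\ge\varepsilon_\rho(M_{\rho'}-pC_{\rho'})\ge\varepsilon_{\rho'}M_{\rho'}-1 .$$
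By (6) and $\sigma(x)\le e^{-x}$, this row contributes at most $1$.

There are at most $2^p-2$ other cells with nonempty bottom. The balancing rows, the error of the shift rows and the $\gamma$ term contribute at most $3$ together. Therefore
$$1+\|q_{\mathcal B}\|_\infty\le12\cdot2^pM_{\rho+1}=C_\rho/4. \tag{7}$$

*A fixed point.* Let $b_{\mathcal B}$ be the vector (3). Consider the continuous map on $\mathcal Q$ that replaces all cell rows simultaneously by
$$z_{\mathcal B}\ \longmapsto\ \frac{b_{\mathcal B}-q_{\mathcal B}}{\sigma(z_{\mathcal B}^T\beta_{\mathcal B})}.$$
Since $\mathcal B\subseteq\mathcal T$, we have $|z_{\mathcal B}^T\beta_{\mathcal B}|\le1$, so the denominator lies in $[\frac14,1]$. By (7), the numerator has absolute value at most $C_\rho/4$ on $\mathcal T$. Outside $\mathcal T$ it lies in $[M_\rho,3M_\rho]$, because $p+C_\rho/4\le M_\rho$.

The map thus sends $\mathcal Q$ into itself, and Brouwer's theorem gives a fixed point. At this point $\lambda c(\beta_{\mathcal B})=(\lambda-1)\mathbf 1+b_{\mathcal B}$ for every cell with $\mathcal B\neq\emptyset$.

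These correlations equal $1$ on $\mathcal B$ and lie in $[0,1)$ on $\mathcal T\setminus\mathcal B$. So $\beta_{\mathcal B}$ satisfies the KKT conditions for every $\mathcal A$ in its cell. It is the unique solution, because $f$ is strictly convex and $X^TX$ is positive definite. This proves b). (Q.E.D.)

## References

- E. Bach, Y. Disser, S. Huiberts and N. Mosis. An unconditional lower bound for the active-set method in almost-linear programming. arXiv:2507.16648, 2025.
- Y. Brise and B. Gärtner. Clarkson's algorithm for violator spaces. *Computational Geometry*, 2011.
- K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.
- J. A. De Loera, J. Haddock and L. Rademacher. The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. *STOC*, 2018.
- Y. Disser, G. Loho, M. Maat and N. Mosis. Lower bounds for ranking-based pivot rules. arXiv:2512.16684, 2025.
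- Y. Disser and N. Mosis. Wolfe's minimum-norm-point method generalizes the simplex method. arXiv:2611.12680, 2026.
- L. El Ghaoui, V. Viallon and T. Rabbani. Safe feature elimination in sparse supervised learning. *Pacific Journal of Optimization*, 2012.
- O. Fercoq, A. Gramfort and J. Salmon. Mind the duality gap: safer rules for the Lasso. *ICML*, 2015.
- *Finding the sink of an acyclic unique sink orientation takes superpolynomial time.* arXiv:2612.37748, 2026.
- B. Gärtner. A subexponential algorithm for abstract optimization problems. *SIAM Journal on Computing*, 1995.
- T. B. Johnson and C. Guestrin. Blitz: a principled meta-algorithm for scaling sparse optimization. *ICML*, 2015.
- V. Klee and G. J. Minty. How good is the simplex algorithm? In *Inequalities III*, 1972.
- J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. *ICML*, 2012.
- M. Massias, A. Gramfort and J. Salmon. Celer: a fast solver for the Lasso with dual extrapolation. *ICML*, 2018.
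- J. Matoušek, M. Sharir and E. Welzl. A subexponential bound for linear programming. *Algorithmica*, 1996.
- S. Ren, J. Z. Huang, S. Huang and X. Qian. Safe active feature selection for sparse learning. arXiv preprint, 2018.
- I. Schurr and T. Szabó. Finding the sink takes some time. *Discrete & Computational Geometry*, 2004.
- A. C. Yao. Probabilistic computations: toward a unified measure of complexity. *FOCS*, 1977.
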